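# Sample Complexity of Constrained Expected Improvement with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained expected improvement (CEI) multiplies expected improvement by one probability of feasibility per constraint. The simple regret bounds of Wang et al. (2025) for CEI have a prefactor that is exponential in the number $m$ of constraints and in the squared reproducing kernel Hilbert space (RKHS) norms. We determine how much of this prefactor is necessary. First, for Matérn kernels, we show that the worst-case cost of reaching regret $\epsilon$ with constraint tolerance $\lambda$ is
$$2^m+(p_f\epsilon)^{-d/\nu}+\big(p_fp_c(\epsilon+\lambda)\big)^{-d/\nu},$$
up to powers of $\log(1/(p_fp_c))$. Here $p_f=\Phi(-B_0)$ and $p_c=\prod_{i=1}^m\Phi(-B_i)$, where $B_0,\dots,B_m$ bound the norms of the objective and the constraints. The cost counts every sample except infeasible ones that beat the incumbent, and our hard problems have no such samples. Second, we show that the term $2^m$ is not caused by unusual objectives. If the objective is drawn from a Gaussian process with $\nu>2$, then $m$ constant constraints that hold everywhere can delay CEI for order $2^m/m^3$ iterations with high probability.

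## 1 Introduction

Bayesian optimization chooses evaluations of an expensive function with the help of a Gaussian process (GP) model. In its constrained form, the problem is
$$\min_{x\in C} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,m,\tag{1}$$
where the constraints are also black boxes. We take $C=[0,1]^d$ and assume that each evaluation returns all $m+1$ values without noise.

A standard method for (1) is CEI (Schonlau et al., 1998; Gardner et al., 2014). It weights expected improvement (EI) by the product of the $m$ posterior probabilities of feasibility. Practitioners have noticed that this product becomes very small when many constraints are active (Bagheri et al., 2017).

Without constraints, the worst-case rate of EI is known. Bull (2011) showed that the minimax simple regret on a Matérn RKHS ball has order $t^{-\nu/d}$, and Vazquez and Petit (2026) proved that EI attains it for every $\nu$. For CEI, Wang et al. (2025, Theorem 3.3 and Remark 3.13) state the bound
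$$r_t\le\frac{c_{\tau B}}{p_c}\Big[\frac{4B_0}{t-2}+(0.4+B_0)\,\sigma_{t_k}(x_{t_k+1})\Big]\tag{2}$$
for some $t_k\in[t/2-1,t]$. The constant $c_{\tau B}$ equals $1/p_f$ up to a polynomial in $B_0$. Their Remark 3.16 proposes a tolerance $\lambda>0$ and argues informally that it removes the constraint norms from the bound in the limit.

The prefactor in (2) is at least $2^m$, so it can matter more than the rate in $t$. It arises from bounding a weight by its smallest possible value, as in the analysis of prior-weighted EI by Hvarfner et al. (2022). It could therefore be an artifact of the proof. We know of no lower bound that decides this. The recent lower bounds for EI concern cumulative regret without constraints (J. Wang et al., 2026; Liu, 2027).

We prove matching bounds, and the answer is different for the two terms of (2).

- **On the variance term, the whole prefactor is necessary**, up to logarithms (Theorem 3.8). A tolerance removes the constraint norms only after an exponentially long delay, whose length we determine (Remark 3.5).
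- **On the $1/t$ term, the right factor is $2^m$.** This term can be replaced by a geometrically decaying one, with a time scale that is $2^m$ times a polynomial in $m$ and the norms (Theorem 3.6). A linear objective with constant constraints attains this scale (Theorem 3.9).
- **The delay $2^m$ persists for objectives drawn from the GP prior** (Theorem 3.11), which is the second setting of Wang et al. (2025).

Section 2 fixes notation. Section 3 states the results, Section 4 gives an elementary example, and Section 5 concludes. The appendices contain the proofs.

## 2 Background

### 2.1 Gaussian process models

Write $c_0=f$. Each $c_i$ is modeled by an independent centered GP with the same Matérn kernel $k$. It has smoothness $\nu\ge\frac12$, length scale $l$ and $k(x,x)=1$. Its spectral density is
$$S(\xi)\propto(2\nu/l^2+|\xi|^2)^{-\beta},\qquad\beta=\nu+d/2.$$
The RKHS $\mathcal H$ of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$, is thus the Sobolev space $H^\beta$. Working on $\mathbb R^d$ loses nothing, because the RKHS norm on $C$ is the least norm of an extension.

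Let $k_x=k(\cdot,x)$, and let $V_t$ be the span of $k_{x_1},\dots,k_{x_t}$. The posterior mean $\mu_t^i$ is the element of $V_t$ that interpolates $c_i$ at the samples. If $c_i\in\mathcal H$, it is the orthogonal projection of $c_i$ onto $V_t$. The posterior standard deviation is
$$\sigma_t(x)=\operatorname{dist}(k_x,V_t)=\max\{g(x):\|g\|\le1,\ g(x_1)=\dots=g(x_t)=0\}.\tag{3}$$
It follows that every $g\in\mathcal H$ that agrees with $c_i$ at the samples satisfies
$$|g(x)-\mu_t^i(x)|\le\|g\|\,\sigma_t(x).\tag{4}$$

### 2.2 Constrained expected improvement

Fix a tolerance $\lambda\ge0$, and call $x$ *feasible* if $c_i(x)\le\lambda$ for $i=1,\dots,m$. Standard CEI has $\lambda=0$. The initial design consists of $T_0$ distinct points, at least one of them feasible. The incumbent $f_t^+$ is the least objective value among the feasible points in $x_1,\dots,x_t$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. At an unsampled point, put
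$$EI_t(x)=\sigma_t(x)\,\tau\Big(\frac{f_t^+-\mu_t^0(x)}{\sigma_t(x)}\Big),\qquad P_t(x)=\prod_{i=1}^m\Phi\Big(\frac{\lambda-\mu_t^i(x)}{\sigma_t(x)}\Big).$$
The acquisition function is $EI_t^C=P_t\,EI_t$, extended continuously by zero at the samples. A *run* is any sequence with
$$x_{t+1}\in\arg\max_{x\in C}EI_t^C(x)\qquad(t\ge T_0).$$
We write $a_t$ for the maximum value.

## 3 Sample complexity of CEI

Assume that (1) has a solution $x^*$. As in Wang et al. (2025), the simple regret is $r_t=f_t^+-f(x^*)$.

**Definition 3.1.** An iteration $t\ge T_0$ is *regular* if $x_{t+1}$ is feasible or $f(x_{t+1})\ge f_t^+$. Let $N(\epsilon)$ be the number of regular iterations with $r_t>\epsilon$. A problem with its initial design is *unobstructed* if every $x\in C$ with $f(x)<f_{T_0}^+$ is feasible.

On an unobstructed problem all iterations are regular, so $N(\epsilon)$ is the usual number of iterations needed to reach regret $\epsilon$. Our upper bounds hold for all problems. Our lower bounds use only unobstructed ones.

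**Remark 3.2 (Why regular iterations are counted).** The proof of (2) uses the inequality $f(x_{t+1})\ge f_{t+1}^+$, which holds exactly at regular iterations. Some such restriction is needed.

To see this, take $m=1$ and $\lambda=0$. Let $0\le\chi\le1$ be a smooth bump that equals $1$ on a ball and $0$ at the initial point, and put $f=-a\chi$ and $c_1=\zeta\chi$ with $a,\zeta>0$. The first $t$ samples miss a smaller ball of radius of order $t^{-1/d}$ in $\{\chi=1\}$. Subtracting a bump of height $\zeta$ from $c_1$ there changes no observation, costs norm $O(\zeta t^{\nu/d})$, and makes $r_t=a$. Since $\zeta$ can be arbitrarily small, the norms alone cannot bound the total number of iterations.

### 3.1 Sample complexity under frequentist assumptions

**Assumption 3.3.** For $i=0,\dots,m$, we have $\|c_i\|\le B_i$, where $B_i>0$.

Define
$$p_f=\Phi(-B_0),\qquad p_c=\prod_{i=1}^m\Phi(-B_i),\qquad L=\sum_{i=0}^m(1+B_i)^2.$$
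Fix $b\in(0,1]$ with $b\le\min_iB_i$. Unless stated otherwise, the positive constants $\kappa,K$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,\nu,l,b$. Note that $L\ge m+1$ and $L\asymp\log(1/(p_fp_c))$.

Let $N^*(\epsilon)$ be the supremum of $N(\epsilon)$ over all problems satisfying Assumption 3.3, all initial designs and all runs.

**Technical challenges.** A constant-factor error in the scores $(\lambda-\mu_t^i)/\sigma_t$ changes $P_t$ by a power of $p_c$. The usual argument with a hidden bump loses such a factor, so a sharp example must use almost all of each norm bound at a single point. The term $2^m$ poses a different difficulty: we must locate the exact maximizer of the acquisition function over exponentially many iterations.

**Theorem 3.4.** Let $A=\max\{3,\ \beta+1,\ 3d/(2\nu)\}$ and
$$\Psi=2^m+(p_f\epsilon)^{-d/\nu}+\big(p_fp_c(\epsilon+\lambda)\big)^{-d/\nu}.$$
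There is $\kappa>0$ such that, for all $m\ge1$, $0<\epsilon\le\kappa L^{-A}$ and $0\le\lambda\le\kappa L^{-A}$,
$$L^{-A}\,\Psi\ \lesssim\ N^*(\epsilon)\ \lesssim\ L^{A}\,\Psi.$$
Both bounds remain true if the supremum is restricted to unobstructed problems.

The theorem combines the three results below.

**Remark 3.5 (Effect of the tolerance).** The third term of $\Psi$ is at most the second exactly when $\epsilon\le p_c\lambda/(1-p_c)$. A positive tolerance therefore removes $p_c$ as $\epsilon\to0$, as Wang et al. (2025) anticipated. However, $\Psi$ has the same order throughout the range $p_c\lambda\le\epsilon\le\lambda$. In the worst case, the benefit begins only after about $(p_fp_c\lambda)^{-d/\nu}$ iterations.

#### 3.1.1 Improved upper bound

**Theorem 3.6.** Under Assumption 3.3, for $0<\epsilon\le1$ and $\lambda\ge0$, every run satisfies
$$N(\epsilon)\lesssim 2^mL^2\Big(L+\log\frac1\epsilon\Big)+\Big(\frac{L^{3/2}}{p_f\min\{\epsilon,\ p_c(\epsilon+\lambda)\}}\Big)^{d/\nu}.$$
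The implied constant does not depend on $b$.

**Sketch of proof for Theorem 3.6.** Comparison with $x^*$ shows that each regular iteration either has a large posterior variance or improves the incumbent. Using this comparison alone, as in (2), would put $1/(p_fp_c)$ in the first term. We also compare with a *future incumbent*. Time splits into $O(L^2)$ blocks in which the posterior means barely move. Within a block, a point that will turn out to be feasible already has probability of feasibility $\gtrsim2^{-m}$. Blocks of this kind, with later samples as comparison points, were used for GP-UCB by Liu (2027, Lemma 6).

**Remark 3.7 (Squared exponential kernel).** For this kernel, the same proof gives
$$N(\epsilon)\lesssim2^mL^2\big(L+\log(1/\epsilon)\big)+\big(L+\log(1/\epsilon)\big)^d.$$
For fixed $m$, the dependence on all RKHS norms is then polynomial.

#### 3.1.2 Lower bounds

The first lower bound applies to every sufficiently fine initial design.

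**Theorem 3.8.** There is $\kappa>0$ with the following property. Take any initial design with $s:=\max_C\sigma_{T_0}\le\kappa L^{-\max\{\beta,3/2\}}$.

(a) If $\lambda\le bs/(2L)$, there is an unobstructed problem satisfying Assumption 3.3 on which every run has
$$r_t\ge\frac{bs}{2L}\qquad\text{for }T_0\le t\le\kappa\,(p_fp_c\,s)^{-d/\nu}.$$

(b) For every $\lambda\ge0$, the same conclusion holds with $p_c$ replaced by $1$.

**Sketch of proof for Theorem 3.8.** Outside a fixed ball, the data place each $c_i$ almost $B_is$ on the wrong side of its threshold. The acquisition there is then at most $e\,p_fp_cs$. Inside a smaller ball, the objective is flat and the constraints are clearly satisfied. CEI keeps sampling the fixed ball until $t^{-\nu/d}$ falls to this level. We hide a better point using the extremal function in (3). A screening estimate shows that this function can be set to zero on the ball at almost no cost in norm. A flat region that diverts samples also appears in the lower bound of H. Wang et al. (2026) for Thompson sampling.

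The second lower bound needs only a nonzero slope. Let $\nu>\min\{d,2\}$. Put $\gamma=1$ if $\nu>2$ and $\gamma=(\nu-1)/2$ otherwise. Let $\|g\|_{1,\gamma}$ be the largest of $\sup_C|g|$, $\sup_C|\nabla g|$ and the $\gamma$-Hölder constant of $\nabla g$ on $C$. With $\bar x$ the center of $C$, consider the condition
$$|\partial_1f(\bar x)|\ge\theta,\qquad\|f\|_{1,\gamma}\le M,\qquad\sup_{t\ge T_0}\|\mu_t^0\|_{1,\gamma}\le M.\tag{5}$$
By Sobolev embedding, every $f\in\mathcal H$ satisfies the last two inequalities with $M=K\|f\|$.

**Theorem 3.9.** Let $\nu>\min\{d,2\}$ and $\theta,M>0$. There are $\rho,\kappa,m_0>0$, depending only on $d,\nu,l,\theta,M$, such that the following holds for $m\ge m_0$ and $0\le\lambda\le\kappa m^{-3}$. There exist a function $c$ and an initial design of $\lceil\nu\rceil$ points, both independent of the objective, such that:

(a) $\|c\|\le m^{-3}$ and $c<\lambda$ on $C$. If $\lambda=0$, then $c$ is constant on $C$.

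(b) Every run with $c_1=\dots=c_m=c$ that satisfies (5) has
$$r_t\ge\theta\rho\qquad\text{for }T_0\le t\le\rho\,2^m/m^3.$$

**Sketch of proof for Theorem 3.9.** The constraints hold with a very small slack. A short step downhill is almost certainly feasible, whereas a long step has probability of feasibility about $2^{-m}$. We choose the slack so that the short step wins. CEI then moves in steps of length at most $m^32^{-m}$. For $d\ge2$, a symmetry argument shows that the samples stay exactly on a line.

**Remark 3.10 (Which term dominates).** Suppose that all $B_i$ equal $B$, and that $\epsilon$ is polynomially small in $m$. In the range of Theorem 3.4, the cost grows like the $m$th power of
$$\max\{2,\ \Phi(-B)^{-d/\nu}\}.$$
A smoother Matérn kernel lowers this base until it reaches $2$, and no further. For example, the base is $2$ when $d=1$, $\nu=5/2$ and $B=1/2$.

### 3.2 Lower bound under a Bayesian objective assumption

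Now let the objective be random, while the constraints stay in the RKHS. Ties are broken by any measurable rule based on the observations.

**Theorem 3.11.** Let $\nu>2$, $f\sim GP(0,k)$ and $\delta\in(0,1)$. There are $\epsilon_0,\kappa,m_0>0$, depending only on $d,\nu,l,\delta$, such that the following holds for $m\ge m_0$ and $0\le\lambda\le\kappa m^{-3}$. For some deterministic constraints and initial design as in Theorem 3.9,
$$\mathbb P\big(r_t\ge\epsilon_0\ \text{ for all }T_0\le t\le\kappa\,2^m/m^3\big)\ge1-\delta.$$

Thus an exponential dependence on $m$ is also unavoidable in the Bayesian bounds of Wang et al. (2025).

**Remark 3.12 (The product causes the slowdown).** Replace the product in $P_t$ by the minimum of its factors, and let $p=p_f\,\Phi(-\max_{i\ge1}B_i)$. Under Assumption 3.3 and for $\epsilon\le1$, this rule satisfies
$$N(\epsilon)\lesssim\frac1p\log\frac{2(1+B_0)}{\epsilon}+\Big(\frac{1+B_0}{p\,\epsilon}\Big)^{d/\nu},$$
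which does not depend on $m$.

## 4 A fixed test problem

The sharp examples above depend on $m$. An exponential delay also occurs on one fixed problem, started from one point, when its constraint is listed $m$ times.

**Proposition 4.1.** Let $\lambda=0$ and $\vartheta\in(\frac12,1)$. There are smooth functions $f,c\in\mathcal H$ with $c\le0$ on $C$, an initial point, and constants $\epsilon_0,\kappa>0$, all independent of $m$, with the following property. For all large $m$, every run with $c_1=\dots=c_m=c$ has $r_t\ge\epsilon_0$ for $t\le\kappa\,\vartheta^{-md/\nu}$.

## 5 Conclusions

We determined the worst-case sample complexity of CEI for Matérn kernels, jointly in the accuracy, the tolerance, the number of constraints and the norms. The remaining gap is polylogarithmic in the prefactor of (2).

The results assume fixed hyperparameters, no nugget and exact maximization of the acquisition function. The worst case in Theorem 3.4 includes the choice of initial design. We have not shown that its exact exponential factors are attained from a single initial point. Nor have we shown that $2^m$ is necessary for the squared exponential kernel.

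## Appendix A. Preliminary results

### A.1 Gaussian estimates

**Lemma A.1.** For $z,u\ge0$:

(a) $\Phi(-z)\le e^{u(1+z+u)}\,\Phi(-z-u)$.

(b) $\Phi(-z)/(3(1+z))\le\tau(-z)\le\Phi(-z)$.

(c) $\Phi(z)\le e^z/2$, and $\Phi(z)^m\ge\frac12$ if $z\ge\sqrt m$.

*Proof.* The standard Mills ratio bound $\Phi(-z)/\phi(z)\ge2/(z+\sqrt{z^2+4})$ gives $\phi(z)\le(1+z)\Phi(-z)$. This is the upper bound in (b). Integrating the derivative of $\log\Phi(-z)$ gives (a). By (a),
$$\tau(-z)=\int_0^\infty\Phi(-z-u)\,du\ge\Phi(-z)\int_0^1e^{-u(2+z)}du\ge\frac{1-e^{-2}}{2+z}\,\Phi(-z),$$
which gives the lower bound in (b). For (c), use $\Phi(z)\le\frac12+\phi(0)z$. If $z\ge\sqrt m$, use $\Phi(-z)\le\frac12e^{-m/2}\le\frac1{2m}$. ∎

The next lemma is a variant of Lemma 8 of Bull (2011).

**Lemma A.2.** At an unsampled point $x$,
$$f_t^+-\mu_t^0(x)\le EI_t(x)\le(f_t^+-\mu_t^0(x))_++\sigma_t(x).$$
Suppose that $|f(x)-\mu_t^0(x)|\le z\sigma_t(x)$. Then $EI_t(x)\le(f_t^+-f(x))_++(1+z)\sigma_t(x)$, and
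$$EI_t(x)\ge\Phi(-z)\,(f_t^+-f(x))+\tau(-z)\,\sigma_t(x).$$

*Proof.* All claims but the last follow from $u\le\tau(u)\le u_++1$. The last follows from the monotonicity of $\tau$ and the tangent inequality $\tau(u-z)\ge\tau(-z)+\Phi(-z)u$. ∎

### A.2 Posterior standard deviation

**Lemma A.3.**

(a) There is $\kappa_0>0$ such that $\sigma_t(x)\ge\kappa_0h^\nu$ whenever $h\le1$ and $x$ is at distance at least $h$ from all samples. In particular, $\max_U\sigma_t\gtrsim t^{-\nu/d}$ on a fixed ball $U$.

(b) For the regular grid of $n^d$ points in $C$ and large $n$, we have $\max_C\sigma_{n^d}\asymp n^{-\nu}$.

(c) For any sequence in $C$ and $0<u\le1$, the number of $t$ with $\sigma_t(x_{t+1})>u$ is $\lesssim u^{-d/\nu}$. For the squared exponential kernel, it is $\lesssim\log^d(e/u)$.

*Proof.* A smooth bump of height $1$ and radius $h$ has norm $\lesssim h^{-\nu}$. So (a) follows from (3) and a volume comparison.

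The lower bound in (b) follows from (a). The upper bound is the fill-distance estimate of Wu and Schaback (1993); see also Wenzel et al. (2021, equation (4)).

The Matérn case of (c) is due to Vazquez and Petit (2026). It is stated in this form by H. Wang et al. (2026, Lemma 1 and Proposition 1).

For the squared exponential kernel, Wenzel et al. (2021, equation (6) and Corollary 2(ii)) show that every sequence satisfies
$$\Big(\prod_{t=n+1}^{2n}\sigma_t(x_{t+1})\Big)^{1/n}\le Ke^{-\kappa n^{1/d}}\qquad(n\ge2).$$
Apply this to the subsequence being counted. Deleting the other samples only increases the standard deviations. ∎

The next lemma is a quantitative screening effect in the sense of Stein (2002). Its proof follows the pattern of Caccioppoli's inequality.

**Lemma A.4.** Let $\chi$ be a smooth real function supported in $C$, and let $s=\max_C\sigma_t$. Let $x^\circ$ be an unsampled point with $\chi(x^\circ)=0$, and let $g$ attain the maximum in (3) at $x^\circ$. Then $\|\chi g\|\le Ks^{1/\beta}$, where $K$ depends only on $\chi$ and $k$.

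*Proof.* Put $g_1=\chi g$, which lies in $\mathcal H$. The function $g$ is the normalized component of $k_{x^\circ}$ orthogonal to $V_t$, so it lies in the span of $V_t$ and $k_{x^\circ}$. Since $\chi g_1$ vanishes at the samples and at $x^\circ$, we have $\langle g,\chi g_1\rangle=0$. With $W=1/S$, it follows that
$$\|g_1\|^2=\langle\chi g,g_1\rangle-\langle g,\chi g_1\rangle=\text{const}\iint\big(W(\xi)-W(\xi')\big)\,\hat\chi(\xi-\xi')\,\hat g(\xi')\,\overline{\hat g_1(\xi)}\,d\xi\,d\xi'.$$
Since $\beta\ge1$, the mean value theorem and Peetre's inequality give
$$|W(\xi)-W(\xi')|\lesssim(1+|\xi-\xi'|)^{2\beta}(1+|\xi'|)^{\beta}(1+|\xi|)^{\beta-1}.$$
The function $\hat\chi$ decays rapidly and $\|g\|=1$. By Young's inequality and Sobolev interpolation,
$$\|g_1\|^2\lesssim\|g_1\|_{H^{\beta-1}}\lesssim\|g_1\|_{L^2}^{1/\beta}\,\|g_1\|^{1-1/\beta}.$$
Finally, $g_1$ is supported in $C$ and vanishes at the samples, so (3) gives $\|g_1\|_{L^2}\le s\|g_1\|$. Hence $\|g_1\|^2\lesssim s^{1/\beta}\|g_1\|$. ∎

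For the last lemma, write points as $(u,w)\in\mathbb R\times\mathbb R^{d-1}$, with the origin at $\bar x$. The *axis* is the line $w=0$.

**Lemma A.5.**

(a) Let $\nu>1$, $q=\lceil\nu\rceil$ and $h\le\frac12$. If $g\in\mathcal H$ has $q$ distinct zeros on a segment of the axis of length $qh$, then on this segment
$$|\partial_ug|\le K_1h^{\nu-1}\sqrt{\log(1/h)}\,\|g\|.$$

(b) Let $\nu>2$ and $|w|\le1$, and suppose that all samples lie on the axis. Then
$$\sigma_t(u,w)^2\ge\sigma_t(u,0)^2+\big(\kappa_1-2K_2\,\sigma_t(u,0)\big)|w|^2.$$
Moreover, every $g\in V_t$ is even in $w$ and satisfies $|g(u,w)-g(u,0)|\le K_2|w|^2\|g\|$.

*Proof.* (a) Let $G(u)=g(u,0)$. For $|u-u'|\le qh$, Cauchy–Schwarz in the Fourier domain gives
$$|G^{(q-1)}(u)-G^{(q-1)}(u')|^2\le\|g\|^2\int|\xi|^{2q-2}\min\{4,q^2h^2|\xi|^2\}\,S(\xi)\,d\xi\lesssim\|g\|^2h^{2(\nu-q+1)}\log\frac1h.$$
By Rolle's theorem, each of $G',\dots,G^{(q-1)}$ has a zero on the segment. Integrating $q-2$ times proves the claim.

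(b) Let $k_\pm=\frac12(k_{(u,w)}\pm k_{(u,-w)})$. Reflection in $w$ is an isometry of $\mathcal H$. It fixes $k_+$ and every element of $V_t$, and it sends $k_-$ to $-k_-$. Thus $k_-$ is orthogonal to $k_+$ and $V_t$, and
$$\sigma_t(u,w)^2=\operatorname{dist}(k_+,V_t)^2+\|k_-\|^2.$$
Let $\xi_\perp$ denote the last $d-1$ coordinates of $\xi$. Since $S$ has a finite fourth moment,
$$\|k_-\|^2=\int\sin^2(\xi_\perp\cdot w)\,S\,d\xi\ge\kappa_1|w|^2,\qquad\|k_+-k_{(u,0)}\|^2=\int\big(1-\cos(\xi_\perp\cdot w)\big)^2S\,d\xi\le K_2^2|w|^4.$$
So $\operatorname{dist}(k_+,V_t)\ge(\sigma_t(u,0)-K_2|w|^2)_+$, and squaring gives the first claim. The second follows from $g(u,w)=\langle g,k_+\rangle$. ∎

## Appendix B. Proofs of the upper bounds

**Lemma B.1.** Under Assumption 3.3, the times $t\ge T_0$ can be split into at most $2L^2$ intervals such that, for $t<t'$ in the same interval,
$$a_t\ge2^{-m-4}\,(f_t^+-f_{t'}^+).$$

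*Proof.* The quantity $E_t=\sum_{i=0}^m\|\mu_t^i\|^2$ is nondecreasing and at most $L$. Group the times by the value of $\lfloor(m+1)E_t\rfloor$. This gives at most $(m+1)L+1\le2L^2$ intervals.

For $t<t'$ in one interval, put $z_i=\|\mu_{t'}^i-\mu_t^i\|$. By orthogonality, $\sum_iz_i^2=E_{t'}-E_t\le1/(m+1)$. Hence $\sum_iz_i\le1$.

We may assume $f_{t'}^+<f_t^+$. Let $y$ be a feasible sample attaining $f_{t'}^+$. It is unsampled at time $t$, and $c_i(y)=\mu_{t'}^i(y)$. The function $\mu_{t'}^i-\mu_t^i$ vanishes at the first $t$ samples, so (3) gives $|c_i(y)-\mu_t^i(y)|\le z_i\sigma_t(y)$. By feasibility of $y$ and Lemma A.2,
$$a_t\ge EI_t^C(y)\ge(f_t^+-f_{t'}^+)\prod_{i=0}^m\Phi(-z_i).$$
Lemma A.1(a) gives $\Phi(-z_i)\ge\frac12e^{-2z_i}$. The product is therefore at least $2^{-m-1}e^{-2}\ge2^{-m-4}$. ∎

**Proof of Theorem 3.6.** Put
$$\alpha=\frac{p_f\min\{\epsilon,\ p_c(\epsilon+\lambda)\}}{6L}.$$
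We first show that $r_t>\epsilon$ implies $a_t\ge\alpha$. In this case $x^*$ is unsampled. Write $\sigma=\sigma_t(x^*)$. By (4) and Lemmas A.1(b) and A.2,
$$EI_t(x^*)\ge p_f\Big(\epsilon+\frac{\sigma}{3\sqrt L}\Big),\qquad P_t(x^*)\ge\prod_{i=1}^m\Phi\Big(\frac\lambda\sigma-B_i\Big).$$
If $\lambda/\sigma\ge2\sqrt L$, then $P_t(x^*)\ge\frac12$ by Lemma A.1(c), so $a_t\ge p_f\epsilon/2$. Otherwise $\sigma>\lambda/(2\sqrt L)$, so $a_t\ge p_fp_c(\epsilon+\lambda/(6L))$. In both cases $a_t\ge\alpha$.

By Lemma A.3(c), the number of iterations with $\sigma_t(x_{t+1})>\alpha/(2\sqrt L)$ is $\lesssim(\sqrt L/\alpha)^{d/\nu}$. This is the second term of the theorem.

Consider any other regular iteration with $r_t>\epsilon$, and let $\Delta_t=f_t^+-f_{t+1}^+$. Regularity gives $(f_t^+-f(x_{t+1}))_+=\Delta_t$. By Lemma A.2,
$$a_t\le\Delta_t+(1+B_0)\,\sigma_t(x_{t+1})\le\Delta_t+\alpha/2.\tag{6}$$
Thus $\Delta_t\ge a_t/2\ge\alpha/2$.

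Let $t_1<\dots<t_n$, with $n\ge2$, be such iterations in one interval of Lemma B.1. Put $G_j=f_{t_j}^+-f_{t_n}^+$. For $j<n$, we have $G_j\ge\Delta_{t_j}\ge\alpha/2$ and
$$G_{j+1}\le G_j-a_{t_j}/2\le(1-2^{-m-5})\,G_j.$$
Since $G_1\le2B_0\le2\sqrt L$, it follows that $n\le2+2^{m+5}\log(4\sqrt L/\alpha)$. The logarithm is $\lesssim L+\log(1/\epsilon)$. Summing over the intervals gives the first term. ∎

The kernel entered only through Lemma A.3(c), so this also proves Remark 3.7.

For Remark 3.12, comparison with $x^*$ gives $a_t\ge pr_t$ when $r_t>\epsilon$, and the first inequality in (6) still holds. By Lemma A.3(c), all but $\lesssim((1+B_0)/(p\epsilon))^{d/\nu}$ iterations have $(1+B_0)\sigma_t(x_{t+1})\le p\epsilon/2$. Each of these that is counted by $N(\epsilon)$ satisfies $r_{t+1}\le(1-p/2)r_t$. The bound follows from $r_{T_0}\le2B_0$.

## Appendix C. Proofs of the lower bounds under frequentist assumptions

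Let $\mathbf 1$ be a fixed smooth, compactly supported function equal to $1$ on $C$. Fix two disjoint closed balls in the interior of $C$. When one of them is chosen and called $U_3$, let $U_1\subset U_2$ be the concentric closed balls with one third and two thirds of its radius. For $j=1,2$, fix a smooth function $0\le\chi_j\le1$ that equals $1$ on $U_j$ and vanishes outside $U_{j+1}$. All these functions have norm $\lesssim1$.

### C.1 Proof of Theorem 3.8

*The problem.* Choose $x^\circ\in C$ with $\sigma_{T_0}(x^\circ)=s$, and let $U_3$ be one of the two balls that does not contain $x^\circ$. Let $g$ attain the maximum in (3) at $x^\circ$, and put $G=(1-\chi_2)g$. Then $G(x^\circ)=s$, and $G$ vanishes on $U_2$ and on the initial design. With $\eta=1/(4L)$, define
$$\bar v=(1-3\eta)\,s\,(\mathbf 1-\chi_1),\qquad v=\bar v-(1-\eta)G,$$
$$f=B_0v,\qquad c_i=\lambda\mathbf 1+B_iv-2\sqrt L\,s\,\chi_1\quad(i\ge1).$$
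For $i\ge0$, let $\bar c_i$ be defined like $c_i$, with $\bar v$ in place of $v$.

*Norms.* Since $\lambda\le s$ and $B_i\le\sqrt L$, we have $\|\bar c_i\|\lesssim\sqrt L\,s$. Lemma A.4 gives $\|G\|\le1+Ks^{1/\beta}$. For small $\kappa$, the hypothesis on $s$ therefore ensures
$$\|\bar c_i\|\le b\eta/2,\qquad\|G\|\le1+\eta/2.$$
Hence $\|c_i\|\le b\eta/2+B_i(1-\eta)(1+\eta/2)\le B_i$ for all $i\ge0$.

*Regret.* Since $s$ is small, Lemma A.3(a) shows that the initial design meets $U_1$. Points of $U_1$ are feasible and have $f=0$. Also $f\ge0$ on $U_2$ and on the initial design. So $f_t^+=0$ as long as all new samples lie in $U_2$.

If $f(x)<0$, then $v(x)<0$ and $x$ is feasible. The problem is therefore unobstructed. Finally, $v(x^\circ)=-s/(2L)$, which gives $c_i(x^\circ)\le0$ for $i\ge1$ and $f(x^*)\le-bs/(2L)$.

It remains to show, by induction, that the new samples stay in $U_2$. Suppose that they have done so up to time $t$. Then each $c_i$ agrees with $\bar c_i$ at all samples, and (4) gives $|\mu_t^i-\bar c_i|\le b\eta\,\sigma_t$.

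*Outside $U_2$.* At an unsampled $x\in C\setminus U_2$ we have $\sigma_t(x)\le s$. So for $i\ge1$,
$$\frac{\lambda-\mu_t^i(x)}{\sigma_t(x)}\le-(1-3\eta)B_i+b\eta\le-\Big(1-\frac1L\Big)B_i.$$
The same bound holds for $i=0$, with $f_t^+=0$ in place of $\lambda$. By Lemma A.1(a,b),
$$EI_t^C(x)\le s\prod_{i=0}^m\Phi\big(-(1-1/L)B_i\big)\le s\prod_{i=0}^me^{B_i(1+B_i)/L}\,\Phi(-B_i)\le e\,p_fp_c\,s.\tag{7}$$

*Inside $U_1$.* At an unsampled point of $U_1$, each constraint score is at least $2\sqrt L-1\ge\sqrt m$. So $P_t\ge\frac12$ there, and $EI_t\ge\tau(-1)\sigma_t$. Lemma A.3(a) gives $a_t\gtrsim t^{-\nu/d}$. This exceeds (7) when $t\le\kappa(p_fp_cs)^{-d/\nu}$ and $\kappa$ is small. Hence $x_{t+1}\in U_2$, which proves (a).

For (b), keep $f$ and take $c_i=-2\sqrt L\,s\,\mathbf 1$ for $i\ge1$. These constraints hold everywhere and have norm at most $b$. The estimate in $U_1$ is unchanged. Outside $U_2$, use $P_t\le1$ in (7). ∎

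### C.2 Proof of Theorem 3.9

Here constants may also depend on $\theta$ and $M$, and $m$ is large. We use the coordinates $(u,w)$ of Lemma A.5. If $d=1$, the coordinate $w$ is absent. If $d\ge2$, then $\nu>2$ and $\gamma=1$.

*The problem.* Choose $\rho\le\frac18$ with $M(3\rho)^\gamma\le\theta/2$. Let $0\le\psi\le1$ be smooth and radial, equal to $1$ for $|x|\le2\rho$ and to $0$ for $|x|\ge3\rho$. Put
$$q=\lceil\nu\rceil,\qquad h=m^32^{-m},\qquad\zeta=\frac{\kappa_0h^\nu}{m},\qquad\omega=K_1\sqrt m\,h^{\nu-1}.$$
Then $\omega\to0$ as $m\to\infty$, and
$$\omega/\zeta\asymp m^{3/2}/h.\tag{8}$$
Let $c=\lambda\psi-\zeta\mathbf 1$. Since $\|c\|\lesssim\lambda+\zeta$, part (a) holds for small $\kappa$ and large $m$.

The initial design consists of $q\ge2$ points on the axis, with spacing $h$, placed symmetrically about the origin. By reversing the axis if necessary, we may assume that
$$\partial_uf(u,0)\le-\theta/2\qquad\text{for }|u|\le3\rho.$$
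We label the initial points in increasing order.

*Induction claim.* For $q\le t\le\rho/h$, the samples are $(u_1,0),\dots,(u_t,0)$, with $0<u_{j+1}-u_j\le h$ and $|u_j|\le th\le\rho$.

The claim implies (b). Indeed, all samples are feasible, so $f_t^+=f(u_t,0)\ge f(\rho,0)$. Also $c(3\rho,0)<0$, so $f(x^*)\le f(3\rho,0)\le f(\rho,0)-\theta\rho$.

The claim holds at $t=q$. Assume it at time $t$, and write $y=x_{t+1}=(u,w)$. We must show that $u_t<u\le u_t+h$ and $w=0$. Let $\mu^c$ be the posterior mean of $c$, and put $z=(\lambda-\mu^c)/\sigma_t$. Then $P_t=\Phi(z)^m$, and (4) gives
$$\Big|z(x)-\frac{\lambda-c(x)}{\sigma_t(x)}\Big|\le m^{-3}.\tag{9}$$
Note that $\lambda-c(x)=\zeta$ for $|x|\le2\rho$.

*Step 1: estimates on the axis.* By Rolle's theorem, $\partial_u(\mu_t^0-f)$ has a zero between any two consecutive samples. Every point of $J=[u_1-h,u_t+h]\subset[-2\rho,2\rho]$ is within $2h$ of such a zero. By (5), $|\partial_u(\mu_t^0-f)|\le2M(2h)^\gamma\le\theta/4$ there. Thus
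$$-M\le\partial_u\mu_t^0(\cdot,0)\le-\theta/4\quad\text{on }J.\tag{10}$$
The segment $[u_t-(q-1)h,\,u_t+h]$ contains $q$ samples, and $\log(1/h)\le m$. By (3) and Lemma A.5(a), $\sigma_t(\cdot,0)$ is $\omega$-Lipschitz on $[u_t,u_t+h]$. Applying the same lemma to $\mu^c-c$ shows that $\mu^c(\cdot,0)$ is $m^{-3}\omega$-Lipschitz there.

*Step 2: a short step has large acquisition.* Let $D_0=\zeta/(2\sqrt m\,\omega)\asymp h/m^2$. At $(u_t+D_0,0)$ we have $\sigma_t\le\zeta/(2\sqrt m)$. So $z\ge\sqrt m$ by (9), and $P_t\ge\frac12$. By (10) and Lemma A.2, $EI_t\ge\theta D_0/4$ at this point. Therefore
$$a_t\gtrsim h/m^2=m\,2^{-m}.\tag{11}$$

*Step 3: long steps have smaller acquisition.* Suppose that $|x|\ge2\rho$. Then $\sigma_t(x)\ge\kappa_0\rho^\nu$ and $\lambda-c(x)\le\lambda+\zeta$, so (9) gives $z(x)\le2/m$. The same bound holds if $|x|<2\rho$ and $\sigma_t(x)\ge m\zeta$. In both cases, Lemmas A.1(c) and A.2 give
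$$EI_t^C(x)\le e^2(2M+1)\,2^{-m}<a_t.$$
Hence $|y|<2\rho$ and
$$s:=\sigma_t(y)<m\zeta=\kappa_0h^\nu.$$
By Lemma A.3(a), $y$ is at distance less than $h$ from a sample. So $u\in J$, $u<u_t+h$ and $|w|<h$.

*Step 4: the step goes downhill.* Since $\nu>1$, we have $s=o(h/m^2)$. Lemma A.2 and (11) give
$$f_t^+-\mu_t^0(y)\ge a_t-s\gtrsim h/m^2.\tag{12}$$
If $d\ge2$, then $\mu_t^0$ is even in $w$ and has an $M$-Lipschitz gradient. So in every dimension,
$$|\mu_t^0(u,w)-\mu_t^0(u,0)|\le M|w|^2.\tag{13}$$
As $M|w|^2=o(h/m^2)$, we get $\mu_t^0(u,0)<f_t^+=\mu_t^0(u_t,0)$. By (10), $u>u_t$. This completes the induction when $d=1$.

*Step 5: the step stays on the axis.* Suppose that $w\ne0$. We construct a point with larger acquisition than $y$.

Put $s_0=\sigma_t(u,0)$. Since $s_0\le\omega h$ is small, Lemma A.5(b) gives $s^2\ge s_0^2+\kappa_1|w|^2/2$. Thus
$$s_0<s<\kappa_0h^\nu\le\sigma_t(u_t+h,0).$$
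By continuity, there is a point $y'=(u+D,0)$ with $D>0$, $u+D<u_t+h$ and $\sigma_t(y')=s$. Step 1 gives $s-s_0\le\omega D$, so
$$|w|^2\lesssim s^2-s_0^2\le2s\omega D.\tag{14}$$

We first compare the values of $EI_t$. By (10), (13) and (14),
$$\mu_t^0(y)-\mu_t^0(y')\ge\theta D/4-M|w|^2\ge\theta D/8.$$
The two points have the same standard deviation. By (12), both arguments of $\tau$ are positive, and $\tau'\ge\frac12$ on $[0,\infty)$. Hence $EI_t(y')-EI_t(y)\ge\theta D/16$. Also $EI_t(y')\le Mh+s\lesssim h$. It follows that
$$\log\frac{EI_t(y')}{EI_t(y)}\ge\frac{EI_t(y')-EI_t(y)}{EI_t(y')}\gtrsim\frac Dh.\tag{15}$$

We next compare the values of $P_t$. By Step 1, Lemma A.5(b) and (14),
$$|z(y')-z(y)|\le\frac{m^{-3}(\omega D+K_2|w|^2)}{s}\lesssim\frac{m^{-3}\omega D}{s}.$$
By (9), both scores lie in $[\zeta/s-1,\infty)$. On this interval $(\log\Phi)'\lesssim s/\zeta$, because $(1+z)\phi(z)/\Phi(z)$ is bounded for $z\ge-1$. Using (8), we obtain
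$$\Big|\log\frac{P_t(y')}{P_t(y)}\Big|\lesssim m\cdot\frac s\zeta\cdot\frac{m^{-3}\omega D}{s}\asymp\frac1{\sqrt m}\cdot\frac Dh.\tag{16}$$
For large $m$, (15) and (16) give $EI_t^C(y')>EI_t^C(y)$, a contradiction. Thus $w=0$. No threshold on $m$ in this proof depends on $t$, so the induction is complete. ∎

### C.3 Proof of Theorem 3.4

The upper bound follows from Theorem 3.6 and the inequality $2^m\log(1/\epsilon)\lesssim m2^m+\epsilon^{-d/\nu}$. The latter is an instance of $xy\le x\log x+e^y$.

For the lower bound, let $N^*$ denote the supremum over unobstructed problems.

*A basic bound.* We use the argument of Bull (2011). Run CEI from one point, with all functions equal to zero, up to time $t$. By (3) and Lemma A.3(a), some objective of norm $b$ vanishes at these samples and has minimum at most $-\kappa t^{-\nu/d}$. It gives the same observations, and every point is feasible. So for small $\epsilon$,
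$$N^*(\epsilon)\gtrsim\epsilon^{-d/\nu}\ge1.\tag{17}$$

*The second and third terms.* Put $s_*=2L(\epsilon+\lambda)/b$. By Lemma A.3(b), there is a grid whose value $s=\max_C\sigma_{T_0}$ satisfies $s_*<s\lesssim s_*$, and whose size is $T_0\lesssim s_*^{-d/\nu}$. By (17), $T_0\lesssim N^*(\epsilon)$.

Since $A\ge1+\max\{\beta,3/2\}$ and $bs/(2L)>\epsilon+\lambda$, Theorem 3.8(a) applies. It gives
$$N^*(\epsilon)\gtrsim N^*(\epsilon)+T_0\gtrsim L^{-d/\nu}\big(p_fp_c(\epsilon+\lambda)\big)^{-d/\nu}.$$
The same argument with $s_*=2L\epsilon/b$ and Theorem 3.8(b) gives $N^*(\epsilon)\gtrsim L^{-d/\nu}(p_f\epsilon)^{-d/\nu}$.

*The first term.* If $\nu\le d$, then $2^m\le p_c^{-d/\nu}$, and the third term of $\Psi$ dominates $2^m$.

If $\nu>d$, fix an objective of norm at most $b$ that is a nonzero multiple of the first coordinate on $C$. It satisfies (5) with constants depending only on $d,\nu,l,b$. For small $\kappa$, we have $\epsilon<\theta\rho$, and $\lambda$ lies in the range of Theorem 3.9. Once $m\ge m_0$ and $m^{-3}\le b$, that theorem gives
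$$N^*(\epsilon)\ge\rho\,2^m/m^3-\lceil\nu\rceil.$$
Together with (17), which also covers the remaining values of $m$, this yields $N^*(\epsilon)\gtrsim L^{-3}2^m$. ∎

### C.4 Proof of Proposition 4.1

Take $c=-a\chi_1$, with $a>0$ so small that $\Phi(\|c\|)\le\vartheta$. Let $f\le0$ be a nonzero smooth bump supported in the other fixed ball, and put $\epsilon_0=-\min f$. Start at the center of $U_1$.

While all samples lie in $U_2$, we have $f_t^+=0$, $r_t=\epsilon_0$ and $EI_t=\phi(0)\sigma_t$. Outside $U_2$, (4) gives $EI_t^C\le\phi(0)\vartheta^m$.

Suppose that $t\le\kappa\vartheta^{-md/\nu}$ with $\kappa$ small. The function $\sigma_t$ vanishes at the center of $U_1$, so Lemma A.3(a) and continuity give a point of $U_1$ with $\sigma_t=3\vartheta^m$. Its constraint score is at least $a/(3\vartheta^m)-\|c\|$, which exceeds $\sqrt m$ for large $m$. Hence $a_t\ge\frac32\phi(0)\vartheta^m$, and $x_{t+1}\in U_2$. ∎

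## Appendix D. Proof of the lower bound under the Bayesian objective assumption

**Proof of Theorem 3.11.** For $\nu>2$, the sample paths are twice continuously differentiable. By Fernique's theorem, $Z=\|f\|_{1,1}$ has finite mean. Put $M=3\,\mathbb EZ/\delta$. The derivative $\partial_1f(\bar x)$ is a nondegenerate Gaussian variable, so we can choose $\theta>0$ with $\mathbb P(|\partial_1f(\bar x)|<\theta)\le\delta/3$. Take the constraints and initial design that Theorem 3.9 provides for this $\theta$ and $M$.

Let $\mathcal F_t$ be generated by the first $t$ observations. The constraints are deterministic, and each new sample is a function of the past. Hence $\mu_t^0=\mathbb E[f\mid\mathcal F_t]$, and Jensen's inequality gives $\|\mu_t^0\|_{1,1}\le\mathbb E[Z\mid\mathcal F_t]$. By Markov's inequality and Doob's maximal inequality,
$$\mathbb P(Z>M)\le\delta/3,\qquad\mathbb P\Big(\sup_t\|\mu_t^0\|_{1,1}>M\Big)\le\delta/3.$$
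So (5) holds with probability at least $1-\delta$. On this event, Theorem 3.9(b) gives the conclusion with $\epsilon_0=\theta\rho$, after decreasing $\kappa$ so that $\kappa\le\rho$. ∎
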